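# On escaping infeasible stationary points by changing the norm of the penalty function

Claude

*Autonomous unpublished manuscript*

**Summary.** Exact penalty methods can end at an infeasible stationary point of a feasible problem. We study a trust region algorithm for the constraint violation in which the penalty norm and the radius are occasionally redrawn at random, with a watchdog return to the best point. Suppose that the constraints are smooth, that the violation has bounded level sets, and that a Lie bracket rank condition holds. Then, from every starting point, the least violation found tends almost surely to its global minimum. We prove that the rank condition is generic as soon as there are three equality constraints, whatever the number of variables. If, in addition, the problem is feasible and the active gradients are independent at feasible points, the iterates converge almost surely and quadratically to a feasible point. Convergence fails on open sets of problems with two equations, and also when only the weights of the individual constraints are changed. Finally, for equality constraints, we give nearly matching upper and lower bounds on the number of evaluations needed when a good norm exists but is unknown.

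*Mathematics Subject Classification (2020):* 65K05, 90C30, 90C26, 93B05

## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

$$\text{subject to}\quad c_i(x)=0,\quad i=1,\dots,m_e; \tag{1.2}$$

$$c_i(x)\ge 0,\quad i=m_e+1,\dots,m, \tag{1.3}$$

and above all the task of reaching its feasible set.

Yuan [22] analyzes a trust region method based on the $L_\infty$ exact penalty function. If the iterates and the Hessian approximations are bounded, the method approaches a Kuhn–Tucker (K–T) point, a feasible point where the constraints are singular, or an infeasible stationary point. The same alternatives occur in Burke [4] and in Burke, Curtis, Wang and Wang [5].

A generic perturbation of the constraints removes the second alternative. It does not remove the third, because a strict local minimizer of the violation survives small perturbations. Later work therefore detects infeasible stationary points quickly, as in Byrd, Curtis and Nocedal [6], or excludes them by hypothesis, as in Bolte and Pauwels [2].

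Methods that are guaranteed to find a feasible point use some further ingredient. Continuation methods [8, 17] need a boundary condition. Montanari and Subag [12] treat Gaussian random polynomials, and Sumi [19] treats a randomly relaxed Newton method for a polynomial in one complex variable. The sketched Newton–Raphson method [21] works with random combinations of the equations, and its global convergence rests on convexity-type assumptions. Random search [18] and noisy gradient methods [20] inject randomness in all directions of $\mathbb R^n$. In discrete optimization, changing the weights of the constraints is a standard heuristic for leaving local minima [13].

We start from two remarks in [22]. The analysis there is valid for every norm, and an infeasible point that is stationary for $L_\infty$ need not be stationary for $L_1$. Can the freedom to change the norm eliminate the third alternative altogether?

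Leaving each individual stationary point is not enough. In the variables $(\xi_1,\xi_2)$, consider

$$c_1=\xi_1^3-3\xi_1+4-\xi_2=0,\qquad c_2=\xi_2=0. \tag{1.4}$$

The point $(1,1)$ is a local minimizer of $\max(|c_1|,|c_2|)$. Changing to $\max(|c_1|,3|c_2|)$ releases it, but leads to the local minimizer $(1,\frac12)$. On the line $\xi_1=1$ both gradients are parallel to that line. Steps along the gradients therefore never approach the solution, which has $\xi_1<-2$.

Our main result is that, with three or more equality constraints, generic problems have no obstruction of this kind. We give a trust region algorithm whose norm is redrawn from time to time. For smooth constraints whose violation has bounded level sets, we prove the following.

- Under a rank condition, the algorithm almost surely approaches the least possible violation from every starting point (Theorem 4.3).
- The rank condition is generic if $m_e\ge3$ (Theorem 3.6).
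- If, in addition, the problem is feasible and the active gradients are independent at feasible points, convergence is quadratic (Theorem 5.3). Used for restarts, the algorithm then leaves only the K–T alternative for the method of [22], provided that $f$ is bounded below and the Hessian approximations are bounded (Theorem 5.4).

No convexity or degree condition is needed. Every accepted step solves an ordinary trust region subproblem and reduces the violation in the current norm. Every step is also a combination of the constraint gradients, so three constraints offer only three directions, however large $n$ is. The missing directions arise because steps in different norms do not commute. The tools that express this are classical [3, 9, 14]. Generic controllability of arbitrary vector fields goes back to Lobry [11], and bracket conditions are standard for randomly switched flows [1]. Our contribution is to identify the fields that a change of norm supplies and to show that they generically suffice.

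The convergence theorems give no useful bound on the time needed to escape, and we make no claim of practical efficiency. Some large cost is unavoidable. For $m$ equations, we show that the deterministic cost of not knowing a good norm lies between the orders $K^{m-1}$ and $K^m$, where $K$ iterations suffice when the norm is known (Theorem 7.1).

Section 2 states the algorithm. Section 3 introduces the rank condition and proves that it is generic. Sections 4 and 5 treat global and local convergence. Section 6 shows that neither two equations nor weights on individual constraints are enough, and Sect. 7 contains the complexity bounds.

## 2. The algorithm

Let $c=(c_1,\dots,c_m)^T$ and $c_E=(c_1,\dots,c_{m_e})^T$. Let $A(x)$ be the $n\times m$ matrix with columns $\nabla c_i(x)$, and write $|\cdot|$ for the Euclidean norm. The constraints say that $c(x)\in\Gamma$, where

$$\Gamma=\{z\in\mathbb R^m:\ z_i=0\ (i\le m_e),\ z_i\ge0\ (i>m_e)\}.$$

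Put $c_i^-=c_i$ for $i\le m_e$ and $c_i^-=\min(c_i,0)$ otherwise. The violation is

$$v(x)=\|c^-(x)\|_\infty .$$

For a nonsingular $m\times m$ matrix $W$ we use, as in [4], the distance to $\Gamma$ in the corresponding norm:

$$h_W(y)=\min_{z\in\Gamma}\|W(y-z)\|_\infty. \tag{2.1}$$

This function is convex, and $h_I(c(x))=v(x)$. Moreover

$$h_{W'}(y)\le\|W'W^{-1}\|_\infty\,h_W(y), \tag{2.2}$$

so $h_W(y)$ is jointly continuous in $W$ and $y$.

The subproblem at a point $u_k$ is

$$\min\ h_{W_k}\big(c(u_k)+A(u_k)^Td\big)\quad\text{subject to}\quad |d|\le\Delta_k. \tag{2.3}$$

Unlike that of [22], the trust region is a Euclidean ball. We let $s_k$ be the shortest solution of (2.3). It is unique and lies in the range of $A(u_k)$. Define

$$\begin{aligned}Pred_k&=h_{W_k}(c(u_k))-h_{W_k}\big(c(u_k)+A(u_k)^Ts_k\big),\\ Ared_k&=h_{W_k}(c(u_k))-h_{W_k}(c(u_k+s_k)).\end{aligned}$$

**Algorithm 2.1.**

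*Step 1.* Choose $x_1\in\mathbb R^n$, $\bar\Delta>0$, and $p_1,p_2>0$ with $p_1+p_2\le1$. Set $W_0=I$, $\hat\Delta_1=\bar\Delta$ and $k:=1$.

*Step 2.* Let $y_k$ be the earliest of $x_1,\dots,x_k$ with least violation. Stop if $v(y_k)=0$.

*Step 3.* Select (a), (b) or (c), with probabilities $p_1$, $p_2$ and $1-p_1-p_2$.

- (a) *New norm.* Set $u_k=x_k$. Draw $W_k$ with independent standard normal entries, and draw $\Delta_k$ uniformly from $(0,\bar\Delta)$.
- (b) *Watchdog.* Set $u_k=y_k$, $W_k=I$ and $\Delta_k=\bar\Delta$.
- (c) *Continuation.* Set $u_k=x_k$, $W_k=W_{k-1}$ and $\Delta_k=\hat\Delta_k$.

*Step 4.* Compute $s_k$. If $Pred_k>0$ and $Ared_k\ge0.1\,Pred_k$, set $x_{k+1}=u_k+s_k$ and $\hat\Delta_{k+1}=\min(2\Delta_k,\bar\Delta)$. Otherwise set $x_{k+1}=u_k$ and $\hat\Delta_{k+1}=\Delta_k/2$.

*Step 5.* Set $k:=k+1$ and go to Step 2.

All random draws are independent. The probabilities $p_1$ and $p_2$ may be arbitrarily small, in which case most iterations are those of a standard trust region method. Choice (b) is a form of the watchdog technique [7]. It brings the iterates back to the initial level set of $v$.

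## 3. Stationary points and traps

Unless otherwise stated, the constraints are of class $C^\infty$.

**Definition 3.1.** An infeasible point $x$ is *stationary for $W$* if $d=0$ minimizes $h_W(c(x)+A(x)^Td)$.

For $W=I$ these are the infeasible stationary points of [22]. They include the infeasible local minimizers of $h_W(c(\cdot))$. In general, no single choice of norm removes them.

**Lemma 3.2.** *Let $m=m_e=n$. There is a smooth map $c$ with a nonsingular zero that has the following property. If $\tilde c$ is continuous and $|\tilde c-c|\le0.1$ on $S=\{1\le|x|\le3\}$, then $N(\tilde c(\cdot))$ has an infeasible local minimizer for every norm $N$.*

*Proof.* Let $c(x)=\rho(|x|)x/|x|$. Here $\rho$ is smooth, $\rho(r)=r$ near $0$, $\rho(1)=\rho(3)=3$, $\rho(2)=1$, $\rho\ge1$ on $[1,3]$, and $\rho$ is strictly increasing on $[2,3]$.

Then $c$ maps $\{2<|x|<3\}$ homeomorphically onto $\{1<|y|<3\}$. By homotopy invariance of the degree, $\tilde c(S)$ contains every $y$ with $1.45\le|y|\le1.55$. In particular it contains $\tilde c(x)/2$ for every $x\in\partial S$. The minimum of $N(\tilde c)$ over $S$ is therefore attained in the interior of $S$, where $|\tilde c|\ge0.9$. □

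When the norm can change, the obstruction is a set rather than a point. Call $\lambda\in\mathbb R^m$ *admissible at $x$* if

$$\lambda^Tc(x)>0,\qquad \lambda_i\le0\quad(i>m_e). \tag{3.1}$$

Lemma 4.2 will show that each nonzero vector $-A(x)\lambda$ with $\lambda$ admissible is the direction of the step for some norm.

**Definition 3.3.** A *trap* is a nonempty closed set $B\ne\mathbb R^n$ of infeasible points with the following property. If $x\in B$ and $\lambda$ is admissible at $x$, then $x-tA(x)\lambda\in B$ for all sufficiently small $t>0$.

The boundary of the set (3.1) gives rise to the vector fields

$$X_{ij}=c_i\nabla c_j-c_j\nabla c_i,\qquad 1\le i,j\le m_e. \tag{3.2}$$

Where $c_i\neq0$ we have $X_{ij}=c_i^2\nabla(c_j/c_i)$. The Lie bracket of two fields is $[X,Y]=(DY)X-(DX)Y$. Multiplying the fields of a family by nonvanishing smooth functions does not change the subspace that they and their iterated brackets span at a point.

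**Definition 3.4.** The *rank condition* consists of two requirements.

1. At each $x$ with $c_E(x)\ne0$, the fields (3.2) and their iterated brackets span $\mathbb R^n$.
2. At each infeasible $x$ with $c_E(x)=0$, some two of the equality constraint gradients are linearly independent.

Part 2 is vacuous when there are no inequalities. To interpret part 1, let $m=m_e=n$ and let $A(x)$ be nonsingular. The fields (3.2) then span the hyperplane orthogonal to the Newton step $d_N$. For $n=3$, part 1 holds wherever $d_N^T\operatorname{curl}d_N\ne0$.

**Lemma 3.5.** *If the rank condition holds, there is no trap.*

*Proof.* Let $B$ be a trap. For $x\in B$, let $T(x)$ be the contingent cone of $B$, that is, the set of limits of $(b_l-x)/t_l$ with $b_l\in B$ and $t_l\downarrow0$. This cone is closed, and it contains $-A(x)\lambda$ for every admissible $\lambda$.

Suppose that $\lambda_i=0$ for $i>m_e$ and that $\lambda^Tc(x)=0$. Since $c^-(x)^Tc(x)=|c^-(x)|^2>0$, both vectors $\pm\lambda+\epsilon c^-(x)$ are admissible for $\epsilon>0$. Letting $\epsilon\to0$ gives

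$$\pm A(x)\lambda\in T(x). \tag{3.3}$$

In particular, $\pm X_{ij}(x)\in T(x)$ for all $x\in B$.

We use two classical theorems. By Nagumo's theorem [14] (see also [3]), a closed set is forward invariant under any locally Lipschitz field that lies in its contingent cone at each of its points. Thus $B$ is invariant under each $X_{ij}$ in both time directions. By Chow's theorem [9], if smooth fields and their brackets span $\mathbb R^n$ at $x$, then their forward and backward integral curves can be concatenated to reach every point of a neighbourhood of $x$. Hence every $x\in B$ with $c_E(x)\ne0$ is an interior point of $B$.

Now let $x\in B$ and $c_E(x)=0$. By part 2 we may suppose that $c_1$ and $c_2$ belong to a system of local coordinates. Then $x$ has a neighbourhood $U$ in which $U'=U\setminus\{c_1=c_2=0\}$ is connected and dense. The set $B\cap U'$ is open and closed in $U'$. It is nonempty, because $\nabla c_1(x)\in T(x)$ by (3.3). So $U'\subset B$, and hence $U\subset B$.

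Thus $B$ is open and closed in $\mathbb R^n$, which contradicts Definition 3.3. □

We now show that the rank condition is generic.

**Theorem 3.6.** *Let $m_e\ge3$, and let $D\ge2$ be an integer. Suppose that*

$$(m_e-2)D\ge2n\qquad\text{or}\qquad m_e\ge7. \tag{3.4}$$

*Let $c$ be any smooth map and $\omega$ any smooth positive function. Then, for Lebesgue almost every polynomial map $P:\mathbb R^n\to\mathbb R^m$ of degree at most $D$, the constraints $c+\omega P$ satisfy the rank condition, and their active gradients are linearly independent at every feasible point.*

*Proof.* Neither conclusion changes when all constraints are divided by $\omega$, so we take $\omega=1$. Write $\tilde c=c+P$, and let $\mathcal P$ be the space of the maps $P$.

Apply Sard's theorem to the constant terms of $P$. For almost every $P$, zero is a regular value of $(\tilde c_i)_{i\in J}$ for every index set $J$. This gives the independence of the active gradients and part 2 of the rank condition.

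For part 1, it is enough by symmetry to consider points with $\tilde c_1(x)\ne0$. Put

$$Y_j=\nabla(\tilde c_j/\tilde c_1),\qquad j=2,\dots,m_e,$$

and let $\gamma_j$ be the integral curve of $Y_j$ with $\gamma_j(0)=x$. It depends only on $x$, $P_1$ and $P_j$. Set $r=1$ in the first case of (3.4), and $r=\lceil4n/(m_e-2)\rceil$ in the second. In both cases $r\le n$ and

$$(m_e-1)(n-r+1)>n. \tag{3.5}$$

In the second case this follows from $n-r+1>n(m_e-6)/(m_e-2)$.

*First we show that, for almost every $P$ and every such $x$, some $\gamma_j$ has its first $r$ derivatives at $0$ linearly independent.*

Suppose that this fails for $\gamma=\gamma_j$. Then, for some $0\le l<r$, the vectors $\gamma'(0),\dots,\gamma^{(l)}(0)$ are independent and their span contains $\gamma^{(l+1)}(0)$. Locally, this last condition is a system of $n-l$ smooth equations in $(x,P)$. We check that its derivative with respect to $P_j$ is onto.

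Let $b$ be any vector orthogonal to $\gamma'(0),\dots,\gamma^{(l)}(0)$. If $l=0$, let $Q(z)=b^T(z-x)$. If $l\ge1$, let

$$Q(z)=a^T(z-x)\;b^T(z-x),$$

where $a$ is orthogonal to $\gamma'(0),\dots,\gamma^{(l-1)}(0)$ and $a^T\gamma^{(l)}(0)=1$. In either case

$$\nabla(Q/\tilde c_1)(\gamma(t))=\frac{t^l}{l!\,\tilde c_1(x)}\,b+O(t^{l+1}).$$

Adding $Q$ to $P_j$ therefore leaves the first $l$ derivatives of the integral curve unchanged, and adds $b/\tilde c_1(x)$ to the next one. This proves surjectivity.

Different indices $j$ use different polynomials $P_j$. Hence the pairs $(x,P)$ at which all $m_e-1$ indices fail lie in finitely many submanifolds of codimension at least $(m_e-1)(n-r+1)$. By (3.5), these have dimension less than $\dim\mathcal P$. Their projections to $\mathcal P$ have measure zero.

*Next we consider the points where one curve, say $\gamma=\gamma_2$, has this property, but part 1 fails.*

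At such a point, some unit vector $\nu$ is orthogonal to all the vectors

$$Y_j(x),\quad [Y_2,Y_j](x),\quad [Y_2,[Y_2,Y_j]](x),\ \dots\qquad(j\ge3). \tag{3.6}$$

Let $\Phi_t$ be the flow of $Y_2$, and put $\nu(t)=D\Phi_t(x)^{-T}\nu$. The inner products of $\nu$ with the vectors (3.6) are the successive derivatives at $t=0$ of $\nu(t)^TY_j(\gamma(t))$. Their vanishing is a countable system of smooth equations in $(x,\nu,P)$.

The equations with index $j$ are affine in $P_j$ and involve no other $P_i$ with $i\ge3$. Their linear part is the map

$$\mathcal T:\ Q\longmapsto\text{the Taylor series at }0\text{ of }\ \nu(t)^T\nabla(Q/\tilde c_1)(\gamma(t)).$$

We claim that

$$\operatorname{rank}\mathcal T\ge2n/(m_e-2). \tag{3.7}$$

To prove this, move the origin to $x$. Choose a linear form $\ell_0$ with $\ell_0(\gamma'(0))\ne0$ and $\ell_0(\nu)\ne0$. The series $\mathcal T(\ell_0^k)$ vanishes to order exactly $k-1$, for $k=1,\dots,D$. Thus $\operatorname{rank}\mathcal T\ge D$, which proves (3.7) in the first case of (3.4).

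In the second case, put

$$\hat\nu(t)=\nu(t)-\frac{\nu(t)^T\nabla\tilde c_1(\gamma(t))}{2\,\tilde c_1(\gamma(t))}\,\gamma(t).$$

For any linear forms $\ell$ and $\ell'$, we have the identity of formal power series

$$\tilde c_1(\gamma)\,\mathcal T(\ell\ell')=\ell(\hat\nu)\,\ell'(\gamma)+\ell(\gamma)\,\ell'(\hat\nu). \tag{3.8}$$

Because the first $r$ derivatives of $\gamma$ are independent, there is an $r$-dimensional space $V$ of linear forms on which $\ell\mapsto\ell(\gamma)$ is injective. Let

$$V_0=\{\ell\in V:\ \mathcal T(\ell_0\ell)=0\}.$$

Then $\operatorname{rank}\mathcal T\ge r-\dim V_0$. For $\ell\in V_0$, (3.8) gives $\ell_0(\gamma)\ell(\hat\nu)=-\ell_0(\hat\nu)\ell(\gamma)$. Hence, for $\ell,\ell'\in V_0$,

$$\ell_0(\gamma)\,\tilde c_1(\gamma)\,\mathcal T(\ell\ell')=-2\,\ell_0(\hat\nu)\,\ell(\gamma)\,\ell'(\gamma).$$

Formal power series have no zero divisors, so the right side is nonzero when $\ell$ and $\ell'$ are nonzero. Fixing $\ell'$ shows that $\operatorname{rank}\mathcal T\ge\dim V_0$. The two bounds together give $\operatorname{rank}\mathcal T\ge r/2$, which proves (3.7).

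There are $m_e-2$ indices $j\ge3$. By (3.7), at each triple $(x,\nu,P)$ under consideration, some $2n$ of the equations have independent differentials. These triples therefore lie in countably many submanifolds of dimension

$$n+(n-1)+\dim\mathcal P-2n=\dim\mathcal P-1.$$

Their projections to $\mathcal P$ have measure zero, which completes the proof. □

With $\omega(x)=e^{-|x|^2}$ the perturbation is bounded, so it preserves the property that $v(x)\to\infty$ as $|x|\to\infty$. With $\omega=1$ and Fubini's theorem, the rank condition holds for almost every system of seven or more polynomial equations of any prescribed degrees at least two.

The condition can also be enforced without changing the feasible set.

**Lemma 3.7.** *Let $m=m_e\ge1$, write $x=(\xi_1,\dots,\xi_n)$, and put $g(x)=\sum_{j=2}^n\xi_j\xi_1^{j-2}$. For every smooth $c$, the equivalent system $(c,\ \xi_1c,\ gc)=0$ satisfies the rank condition.*

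*Proof.* Where $c_i\ne0$, the fields (3.2) of the new system include nonvanishing multiples of $\nabla\xi_1$ and $\nabla g$. Repeated brackets with $\nabla\xi_1$ give $\partial_1^k\nabla g$ for $k=0,\dots,n-2$. Components $2,\dots,k+1$ of this vector vanish, and component $k+2$ equals $k!$. Together with $\nabla\xi_1$, these vectors span $\mathbb R^n$. □

## 4. Global convergence

The results of this section need the following conditions.

**Assumption 4.1.**

1. *The constraints are of class $C^\infty$ and satisfy the rank condition.*
2. *$v(x)\to\infty$ as $|x|\to\infty$.*

Both concern the problem, and nothing is assumed about the iterates. We first relate the algorithm to Definition 3.3.

**Lemma 4.2.** *Let $\lambda$ be admissible at $x$, let $A(x)\lambda\ne0$, and put $e=-A(x)\lambda/|A(x)\lambda|$. Let $t>0$ be sufficiently small, and let $V$ be a neighbourhood of $x+te$. Then there are a neighbourhood $U$ of $x$ and a number $\pi>0$ such that an iteration of type (a) with $x_k\in U$ gives $x_{k+1}\in V$ with probability at least $\pi$.*

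*Proof.* Let $\bar W$ be nonsingular with first row $\lambda^T$. Choose its other rows so small that $\|\bar Wy\|_\infty=\lambda^Ty$ for all $y$ near $c(x)$. This is possible because $\lambda^Tc(x)>0$.

For $z\in\Gamma$ we have $\lambda^Tz\le0$, and so

$$\|\bar W(y-z)\|_\infty\ge\lambda^T(y-z)\ge\lambda^Ty.$$

For $y$ near $c(x)$, equality holds at $z=0$. Thus $h_{\bar W}(y)=\lambda^Ty$ there.

It follows that, for small $t<\bar\Delta$, subproblem (2.3) with data $(x,\bar W,t)$ has the unique solution $te$. The predicted reduction is $t|A(x)\lambda|$, and the actual reduction is $t|A(x)\lambda|+o(t)$. For small $t$, both tests in Step 4 therefore hold strictly.

F ix such a $t$. The objective and the feasible ball of (2.3) depend continuously on the data, and the solution $te$ is unique. Hence all solutions for nearby data are close to $te$. So there are neighbourhoods $U$ of $x$ and $O$ of $(\bar W,t)$ such that, for $x_k\in U$ and $(W_k,\Delta_k)\in O$, the step is accepted and ends in $V$. The probability of $O$ is positive. □

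We can now prove the main convergence theorem. If the algorithm stops, we keep $y_k$ equal to the final feasible point.

**Theorem 4.3.** *Let Assumption 4.1 hold, and let $v^*=\min_{x\in\mathbb R^n}v(x)$. For every starting point and every $\epsilon>0$, there are constants $C>0$ and $\theta\in(0,1)$ such that*

$$\operatorname{Prob}\{v(y_k)\ge v^*+\epsilon\}\le C\theta^k\qquad\text{for all }k. \tag{4.1}$$

*In particular, $v(y_k)\to v^*$ almost surely. If the problem is feasible, then almost surely every accumulation point of $\{y_k\}$ is feasible.*

*Proof.* Iterations of type (a) alone define a Markov chain on $\mathbb R^n$, in which we regard feasible points as absorbing. Let $G_0=\{x:v(x)<v^*+\epsilon\}$. Let $G$ consist of the points $x$ for which there are a neighbourhood $U$, an integer $J$ and a number $\pi>0$ such that the chain, started anywhere in $U$, visits $G_0$ within $J$ steps with probability at least $\pi$.

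The set $G$ is open and contains the nonempty set $G_0$. Hence $B=\mathbb R^n\setminus G$ is closed, is not $\mathbb R^n$, and contains no feasible point.

Let $x\in B$, and let $\lambda$ be admissible at $x$ with $A(x)\lambda\neq0$. If $x-tA(x)\lambda$ belonged to $G$ for arbitrarily small $t>0$, then Lemma 4.2 and the Markov property would give $x\in G$. So $B$, if nonempty, is a trap. Lemma 3.5 shows that $G=\mathbb R^n$.

The level set $S=\{x:v(x)\le v(x_1)\}$ is compact, so one pair $(J,\pi)$ serves for all points of $S$. An iteration of type (b) always ends in $S$, because it starts at $y_k$ and does not increase $v$.

Divide the iterations into blocks of length $J+1$. With probability $p_2p_1^J$, a block consists of one iteration of type (b) followed by $J$ of type (a). Given the past, each block therefore visits $G_0$ with probability at least $p_2p_1^J\pi$. This proves (4.1). The remaining statements follow because $v(y_k)$ is nonincreasing. □

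Theorem 4.3 applies, after reformulation, to every smooth feasibility problem satisfying part 2 of Assumption 4.1. One replaces each inequality by $c_i(x)-z_i^2=0$, with a new variable $z_i$, and then uses Lemma 3.7. Both operations preserve part 2.

## 5. Local convergence and Kuhn–Tucker points

The random changes of norm never stop. We show that they nevertheless cease to affect the steps near a regular feasible point.

**Assumption 5.1.** *The feasible set is nonempty, and the gradients of the active constraints are linearly independent at every feasible point.*

**Lemma 5.2.** *Under Assumptions 4.1 and 5.1, there are $\delta>0$ and $M\ge1$ with the following property. If $v(x)\le\delta$, then the system $c(x)+A(x)^Td\in\Gamma$ is solvable, and its shortest solution satisfies*

$$|d|\le Mv(x),\qquad v(x+d)\le Mv(x)^2. \tag{5.1}$$

*Proof.* Let $x^*$ be feasible, with active set $J$, which includes the equalities. For $x$ near $x^*$, the equations $\nabla c_i(x)^Td=-c_i^-(x)$, $i\in J$, have a solution of length $O(v(x))$. This solution also satisfies the linearized inactive constraints. Taylor's theorem gives the second bound in (5.1).

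The feasible set is compact, so it is covered by finitely many such neighbourhoods. Their union contains $\{v\le\delta\}$ for small $\delta$. □

**Theorem 5.3.** *Let Assumptions 4.1 and 5.1 hold. From every starting point, almost surely, Algorithm 2.1 either stops at a feasible point or generates a sequence $\{x_k\}$ that converges to a feasible point $x^*$, with*

$$|x_{k+1}-x^*|=O(|x_k-x^*|^2). \tag{5.2}$$

*Proof.* Write $v_k=v(y_k)$ and $\operatorname{cond}W=\|W\|_\infty\|W^{-1}\|_\infty$. Reduce $\delta$ so that $M\sqrt\delta\le\frac12$ and $\sqrt\delta\le\bar\Delta$. Call iteration $k$ *regular* if

$$u_k=y_k,\qquad v_k\le\delta,\qquad \Delta_k\ge\sqrt{v_k},\qquad \operatorname{cond}W_k\le v_k^{-1/2}.$$

At a regular iteration we have $\Delta_k\ge Mv_k$, so $s_k$ is the step of Lemma 5.2, whatever the norm. By (2.2) and (5.1),

$$h_{W_k}(c(u_k+s_k))\le Mv_k\,(\operatorname{cond}W_k)\,h_{W_k}(c(u_k))\le\tfrac12h_{W_k}(c(u_k)).$$

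The step is therefore accepted, $x_{k+1}=y_{k+1}$, and

$$v_{k+1}\le Mv_k^2\le v_k^{3/2}. \tag{5.3}$$

If the algorithm continues, the next iteration is regular whenever it has type (b) or (c). If it has type (a), Markov's inequality shows that it fails to be regular with probability at most

$$\frac{\sqrt{v_{k+1}}}{\bar\Delta}+\frac{2\,\mathbb E\log\operatorname{cond}W}{\log(1/v_{k+1})}. \tag{5.4}$$

The expectation is finite. Indeed, $\operatorname{cond}W=O(\|W\|_\infty^m/|\det W|)$, and $|\det W|$ is distributed as a product of independent chi variables.

By (5.3), the sum of the bounds (5.4) along a run of regular iterations is at most $\frac12$ if $\delta$ is small enough. Thus, given the past, a regular iteration is never followed by an irregular one with probability at least $\frac12$.

By Theorem 4.3, almost surely $v_k\le\delta$ for all large $k$. From then on every iteration of type (b) is regular, and such iterations recur unless the algorithm stops. It follows that, almost surely, either the algorithm stops or all sufficiently late iterations are regular.

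In the latter case $|x_{k+1}-x_k|\le Mv_k$ and $v_{k+1}\le v_k/2$ for large $k$. Hence $x_k$ converges to a feasible point $x^*$, and $|x_k-x^*|\le2Mv_k$. Since $v_k=O(|x_k-x^*|)$, relation (5.2) follows from (5.3). □

We now return to the objective function. The algorithm of [22, Sect. 2] minimizes

$$\nabla f(x_k)^Td+\tfrac12d^TB_kd+\sigma_k\|(c(x_k)+A(x_k)^Td)^-\|_\infty \tag{5.5}$$

over $\|d\|_\infty\le\Delta_k$. It stops if the step is zero, and it accepts only steps that reduce $f+\sigma_kv$. After an accepted step, it doubles $\sigma_k$ and divides a parameter $\eta_k$ by four if the reduction of (5.5) is less than

$$\eta_k\sigma_k\min[\Delta_k,v(x_k)]. \tag{5.6}$$

Theorem 4.5 of [22] states the following for $C^1$ data. If $\{x_k\}$ and $\{B_k\}$ are bounded and $\sigma_k$ is eventually constant, then $\{x_k\}$ is not bounded away from K–T points.

We modify that algorithm in two ways. A zero step at an infeasible point triggers the same parameter update instead of a stop. Also, at the start and after each increase of $\sigma$, the method is restarted from a point $y$ with $v(y)\le1/\sigma$, obtained by continuing one run of our Algorithm 2.1.

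**Theorem 5.4.** *Let Assumptions 4.1 and 5.1 hold. Let $f$ be continuously differentiable and bounded below, and let $\{B_k\}$ be bounded. Almost surely, the modified method increases the penalty parameter only finitely often, and it either stops at a K–T point or generates a bounded sequence that is not bounded away from K–T points.*

*Proof.* By Theorem 4.3, almost surely each restart point is found in finitely many iterations. These points lie in the compact set $\{v\le1/\sigma_1\}$, so $f(y)+\sigma v(y)\le F$ for a constant $F$. Monotonicity between restarts gives

$$\sigma_kv(x_k)\le F-\inf f.$$

The iterates are therefore bounded, and $v(x_k)\le\delta$ once $\sigma_k$ is large.

At such an infeasible iterate, let $d$ be the step of Lemma 5.2 and put $t=\min[1,\Delta_k/(Mv(x_k))]$. The step $td$ lies in the trust region. By convexity, it reduces the linearized violation by at least $tv(x_k)$. The first two terms of (5.5) are at most $Ct|d|$, with $C$ independent of $k$. For $\sigma_k>CM$, the optimal reduction of (5.5) is thus at least

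$$(\sigma_k-CM)\,tv(x_k)\ge(\sigma_k/M-C)\min[\Delta_k,v(x_k)].$$

Since $\eta_k\sigma_k\le\eta_1\sigma_1$, this is positive and exceeds (5.6) when $\sigma_k$ is large. At a feasible iterate, (5.6) is zero and no increase occurs. Hence there are only finitely many restarts.

After the last restart, the method is the unmodified algorithm of [22]. If it stops, the point is feasible, and optimality of $d=0$ in (5.5) gives the K–T conditions. Otherwise Theorem 4.5 of [22] applies. □

Now take any smooth constraints with $m_e\ge3$ and $v(x)\to\infty$. By Theorem 3.6, Theorems 5.3 and 5.4 apply to almost every perturbation $c+e^{-|x|^2}P$, with $P$ of degree at most $2n$, whose feasible set is nonempty. In this sense, only the first of the three alternatives of [22] remains for generic feasible problems.

## 6. Examples of failure

In the rest of the paper all constraints are equalities. A *step for the norm $N$* is the shortest minimizer $s$ of $N(c(x)+A(x)^Td)$ over $|d|\le\Delta$, for some $0<\Delta\le\bar\Delta$. The norms and radii may be selected by any rule, and returns to earlier iterates are allowed.

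The optimality conditions give a subgradient $\lambda\in\partial N(c(x)+A(x)^Ts)$ for which

$$A(x)\lambda=0\qquad\text{or}\qquad s=-\Delta\frac{A(x)\lambda}{|A(x)\lambda|}. \tag{6.1}$$

The next two theorems hold for any given $\bar\Delta$. In their proofs, a dilation of the variables allows us to take $\bar\Delta$ as small as required.

A norm is *absolute* if it is invariant under sign changes of the components. All weighted $L_p$ norms are absolute. For $\kappa\ge1$, let $\mathcal N_\kappa$ be the set of norms satisfying

$$|y|/\kappa\le N(y)\le|y|.$$

Up to scaling, every finite family of norms lies in some $\mathcal N_\kappa$.

**Theorem 6.1.** *Let $\mathcal N$ be the set of absolute norms, or one of the sets $\mathcal N_\kappa$. For all $m$ and $n$, there are a closed ball and a nonempty $C^1$-open set of maps $c$ without zeros on that ball, such that no step for a norm in $\mathcal N$ leaves the ball.*

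*Proof.* Let $e=(1,\dots,1)^T/\sqrt m$. There is $\epsilon\in(0,1)$ such that

$$\lambda^Te\ge\epsilon|\lambda|\quad\text{whenever }N\in\mathcal N,\ \lambda\in\partial N(y),\ |y-te|\le\epsilon,\ t\ge1. \tag{6.2}$$

For absolute norms take $\epsilon<1/\sqrt m$; then $y>0$, and so $\lambda\ge0$. For $\mathcal N_\kappa$ take $\epsilon=1/(3\kappa)$, and use $|\lambda|\le1$ and $\lambda^Ty=N(y)$.

Suppose that, on $|x|\le2$, the map $c$ and its Jacobian are within $\epsilon/2$ of those of $(1+|x|^2)e$. Let $\bar\Delta\le\epsilon/2$.

If $1\le|x|\le2$, then (6.2) applies to $y=c(x)+A(x)^Ts$, with $t=1+|x|^2+2x^Ts$. Since $y\ne0$, we have $\lambda\neq0$. Thus $A(x)\lambda$ is a positive multiple of $x+w$ for some $|w|\le\frac14$. By (6.1), $|s|=\Delta$ and $x^Ts\le-0.6\Delta$. Hence $|x+s|<|x|$.

If $|x|<1$, then $|x+s|<2$. □

The map is unrestricted away from the ball. For $3\le m\le n$, Theorem 3.6 therefore gives examples of this kind that satisfy Assumptions 4.1 and 5.1. So Algorithm 2.1 needs matrices that mix the constraints, and it needs arbitrarily large condition numbers.

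Theorem 6.1 also covers all norms when $m=1$. The next theorem shows that three equations cannot be replaced by two.

**Theorem 6.2.** *Let $m=n=2$. There is a smooth map $c$, with $|c(x)|\to\infty$ as $|x|\to\infty$, that has the following property. Every smooth map sufficiently close to $c$ in the uniform $C^2$ norm has a zero, but no sequence of steps, for any norms, starting in $|x|\ge2$ approaches a zero.*

*Proof.* In polar coordinates $(r,\varphi)$, define for $r\ge\frac12$

$$c=\rho(r)(\cos\vartheta,\sin\vartheta)^T,\qquad \vartheta=\varphi+\tfrac12(r-1)^2.$$

Here $\rho\ge1$ is smooth, $\rho'(1)<0$ and $\rho(r)\to\infty$. Extend $c$ smoothly to the plane. Every nearby map has winding number one on $r=\frac12$. It therefore has a zero inside that circle, and it has none outside.

We have $X_{12}=\rho^2\nabla\vartheta$, whose orbits satisfy $dr/d\varphi=r^2(r-1)$. Thus the unit circle is a hyperbolic closed orbit. Near it, $A$ is nonsingular and $Ac=\rho\nabla\rho$ points strictly inward.

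These properties persist under a $C^2$-small perturbation of $c$, which is a $C^1$-small perturbation of $X_{12}$. The perturbed closed orbit is $C^2$-close to the circle, so it bounds a closed convex set $\Omega$. All zeros lie in the interior of $\Omega$.

Let $x\notin\Omega$ be near $\Omega$. Let $\bar x$ be its projection onto $\Omega$, and write $x-\bar x=\tau\nu$ with $|\nu|=1$ and $\tau>0$.

Every step at $x$ has the form $s=-A(x)\mu$ with $\mu^Tc(x)>0$. If $c+A^Ts=0$, take $\mu=(A^TA)^{-1}c$. Otherwise $\lambda\ne0$, the second case of (6.1) holds, and $\lambda^Tc=N(c+A^Ts)+\Delta|A\lambda|>0$. Decomposing $\mu$ along $c$ and $(-c_2,c_1)^T$ gives

$$s=-\alpha A(x)c(x)-\beta X_{12}(x),\qquad\alpha>0,\quad|\beta|\le C|s|.$$

Since $\nu^TX_{12}(\bar x)=0$, we have $|\nu^TX_{12}(x)|\le C\tau$. Also $\nu^TA(x)c(x)<0$. Therefore

$$\nu^T(x+s-\bar x)\ge\tau(1-C^2\bar\Delta)>0$$

for small $\bar\Delta$, and so $x+s\notin\Omega$.

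A short step from a point farther away cannot reach $\Omega$ either. All constants are uniform over the perturbations. □

## 7. The cost of an unknown norm

Suppose that some norm has no infeasible stationary point in its initial level set, but that we do not know which norm it is. We ask how many evaluations of $c$ and $A$ are needed.

In this section $c$ need only be continuously differentiable, with $A$ Lipschitz continuous with constant $L$. Call a norm $N$ *$\mu$-favourable* if

$$|A(x)\lambda|\ge\mu\quad\text{whenever }\ 0<N(c(x))\le N(c(x_1))\ \text{ and }\ \lambda\in\partial N(c(x)).$$

Put

$$\delta=\frac{\mu^2}{4L},\qquad K=\frac{|c(x_1)|}{\delta}.$$

If a $\mu$-favourable norm in $\mathcal N_\kappa$ is known, the proof below shows that $K$ trust region steps give $|c(x)|\le2\kappa\delta$. Bounds of this type for nondegenerate Jacobians are due to Nesterov [16]; see [23] for lower bounds in that setting.

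**Theorem 7.1.** *Suppose that $\mathcal N_\kappa$ contains a $\mu$-favourable norm, and that $L$, $\mu$ and $\kappa$ are known but the norm is not.*

1. *For every $n$, a deterministic method finds a point with $|c(x)|\le2\kappa\delta$ using at most $(1+2\kappa K)^m$ evaluations of $c$ and $A$.*
2. *Let $m\ge2$, $\kappa=5$ and $K>1800$. For suitable $L$, $\mu$ and $n$, every deterministic method needs at least $(K/1800)^{m-1}$ evaluations on some such problem, counting the output point as evaluated.*

*Proof.* For part 1, put $\Delta=\mu/(2L)$, so that $L\Delta^2=\delta$ and $\mu\Delta=2\delta$. The method stores all evaluated points, much as a multidimensional filter does [10]. It looks for a norm $N\in\mathcal N_\kappa$ and a stored point with least $N(c)$ at which the step of radius $\Delta$ has predicted reduction at least $3\delta/2$. If these exist, it evaluates and stores the trial point. Otherwise it stops. Only evaluations are counted.

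The error of the linear model is at most $\delta/2$. Hence the new value of $N(c)$ is at least $\delta$ below all stored values. The stored vectors $c(x)$ are thus at mutual distance at least $\delta$, and they lie in the ball of radius $\kappa|c(x_1)|$. By comparison of volumes, there are at most $(1+2\kappa K)^m$ of them.

At termination, let $N$ be favourable and let $x$ be a stored point with least $N(c)$. Suppose that $N(c(x))>2\delta$. For $0<\mu'<\mu$, minimize $N(c(x'))+\mu'|x'-x|$ over $|x'-x|\le\Delta$.

At an infeasible interior minimizer, some subgradient would satisfy $|A(x')\lambda|\le\mu'$, which is excluded. So the minimizer is feasible or lies on the boundary. Letting $\mu'\to\mu$, we obtain a point of the ball with $N(c(x'))\le N(c(x))-2\delta$. The predicted reduction at $x$ is then at least $3\delta/2$, which contradicts termination. Hence $|c(x)|\le2\kappa\delta$.

For part 2 we use a resisting oracle in the sense of [15]. Write $x=(a,z)\in\mathbb R^{m-1}\times\mathbb R^{n-m+1}$. Let $x_1=0$ and $r=900/K$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi'(\tau)=\min(1,\tau/r)$ for $\tau\ge0$. For $|b|\le1$ and $|w|=1$, define

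$$\tau_\pm=\pm w^Tz+2r-\sqrt{|a-b|^2+r^2},\qquad \chi=1-\psi(\tau_+)+\psi(\tau_-),$$

$$c(x)=(a-b+\chi b,\ \chi),\qquad N(y,t)=\tfrac13\big(|y-tb|+|t|\big).$$

Then $N\in\mathcal N_5$ and $3N(c(x))=|a-b|+|\chi|$. The gradient of $\chi$ is Lipschitz with constant $6/r$, so we may take $L=9/r$.

We check that $N$ is $\frac15$-favourable. The derivative of $\chi$ along $(0,w)$ is $-S$, where $S=\psi'(\tau_+)+\psi'(\tau_-)$. Let $x$ be infeasible.

- If $a\ne b$, put $e=(b-a)/|b-a|$. The derivative of $\chi$ along $(e,0)$ has modulus at most $S$. So for some $|\beta|\le1$, its derivative along $(e,\beta w)$ vanishes. The derivative of $3N(c)$ in that direction is $-1$.
- If $a=b$, then $\chi\ne0$ and $S\ge1$. The derivative of $3N(c)$ along one of $(0,\pm w)$ is at most $-1$.

These directions have length at most $\sqrt2$. Hence $|A(x)\lambda|\ge1/(3\sqrt2)>\frac15$ for all $\lambda\in\partial N(c(x))$. With $\mu=\frac15$ we get $\delta=r/900=1/K$.

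Now answer every query as if $c(a,z)=(a,1)$. Suppose that the method has used $T<(2r)^{-(m-1)}$ points $(a_k,z_k)$, including $x_1$. By comparison of volumes, some $b$ in the unit ball has $|a_k-b|>2r$ for all $k$. If $n\ge m+(2r)^{-(m-1)}$, some unit vector $w$ is orthogonal to all $z_k$.

For this pair $(b,w)$ we have $\tau_\pm<0$ near every queried point, so all the answers were correct. Thus $|c(x_1)|=1$, and every queried point has $|c|\ge1>2\kappa\delta$. Since $1/(2r)=K/1800$, part 2 follows. □

We have not determined which exponent between $m-1$ and $m$ is the correct one.
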